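# Sharp Conditions on the Objective in Smoothing Methods for Mathematical Programs with P-Matrix Linear Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Fukushima proposed to solve a mathematical program with P-matrix linear complementarity constraints by smoothing the lower level solution function. For a class of convex smoothing functions that includes theirs, we determine the objective gradients for which the method is reliable however the design variables enter the constraints. Assume the Mangasarian-Fromovitz condition for the design constraints alone. A limit of approximate KKT points is B-stationary if the gradient of the objective in the lower level variables lies in a certain polyhedral cone. It is Clarke stationary if this gradient lies in the cone or its negative. When either condition fails, the corresponding conclusion fails for a problem with one design variable, even for limits of local minimizers. For rational data the conditions can be tested in polynomial time. We also characterize the objectives for which all the smoothing problems are convex. For Fischer-Burmeister smoothing with parameter $\mu$, we prove the sharp rate $O(\mu^{2/3})$ under quadratic growth, affine design constraints and a $C^2$ objective.

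**Key words.** mathematical program with equilibrium constraints, P-matrix, smoothing, B-stationarity, hidden Minkowski matrix, convex reformulation.

**AMS subject classifications.** 90C30, 90C33.

## 1 Introduction

This paper concerns the problem

$$\begin{array}{ll}\text{minimize} & f(x,y)\\ \text{subject to} & x\in S:=\{x\in R^n \mid g(x)\le 0,\ h(x)=0\},\\ & w=My+Nx+q,\quad y\ge0,\quad w\ge 0,\quad y^Tw=0.\end{array}\tag{1.1}$$

The functions $f,g,h$ are continuously differentiable, $N\in R^{m\times n}$ and $q\in R^m$. Our standing assumption is that $M\in R^{m\times m}$ is a P-matrix, which means that its principal minors are positive. The last line of (1.1) then determines a unique vector $y(x)$ [7, Theorem 3.3.7], and (1.1) amounts to the *reduced problem*

$$\text{minimize}\quad \theta(x):=f(x,y(x))\quad\text{subject to}\quad x\in S.\tag{1.2}$$

The function $y(\cdot)$ is piecewise linear, so $\theta$ is in general nonsmooth. To smooth it, write complementarity as $y=(y-w)_+$. Call $p:R\to R$ *admissible* if it is convex and continuously differentiable and $p(s)-s_+\to0$ as $|s|\to\infty$. Such functions go back to Chen and Mangasarian [2]. Given admissible $p_1,\dots,p_m$ and $\mu>0$, let $y_\mu(x)$ solve

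$$w=My+Nx+q,\qquad y_i=\mu\,p_i\big((y_i-w_i)/\mu\big),\quad i=1,\dots,m.$$

The *smoothing problem* is

$$\text{minimize}\quad\theta_\mu(x):=f(x,y_\mu(x))\quad\text{subject to}\quad x\in S.\tag{1.3}$$

The choice

$$p_i(s)=\tfrac12\big(s+\sqrt{s^2+4\delta_i}\big),\qquad\delta_i>0,\tag{1.4}$$

gives $y,w>0$ and $y_iw_i=\delta_i\mu^2$. When all $\delta_i=1$, it is the Fischer-Burmeister smoothing of Chen and Fukushima [3].

Chen and Fukushima state that limits of $y_\mu'(x)$ lie in the Clarke Jacobian of $y(\cdot)$, and that limits of KKT points of (1.3) are Clarke stationary for (1.2). They also state that these limits are B-stationary if every $y_i(\cdot)$ is convex and $\nabla_yf\ge0$. These are Theorems 2.2, 3.2 and 3.3 of their 2001 manuscript, to which all our citations of [3] refer. They verify the convexity hypothesis for triangular M-matrices. Example 3.1 below shows that all three statements need further hypotheses, and our aim is to find the right ones.

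Other results on B-stationarity for smoothing methods use second order information. Fukushima and Pang [8] assume a second order condition, the MPEC linear independence constraint qualification (MPEC-LICQ) and asymptotic weak nondegeneracy. Wang and Biegler [19] obtain B-stationarity for a modified scheme under a second order condition on the iterates. Recent first order analyses of smoothed solution functions [4, 20] express stationarity through outer estimates of the Clarke Jacobian. Schechtman [17] shows that gradient limits of uniformly Lipschitz definable smoothings form a conservative field, which may exceed the Clarke subdifferential. B-stationary points can also be reached without smoothing, by combinatorial subproblems or by sampling branches [11, 14].

We attach to a point $\bar x$ a polyhedral cone $\mathcal C$ that depends only on $M$ and $N\bar x+q$. Put $c=\nabla_yf(\bar x,y(\bar x))$. Suppose that $\bar x$ is a limit of approximate KKT points of (1.3), and that the constraints defining $S$ satisfy the Mangasarian-Fromovitz constraint qualification (MFCQ) at $\bar x$. Our main result, Theorem 3.1, gives the following classification for every admissible smoothing.

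- If $c\in\mathcal C$, then $\bar x$ is strongly stationary, and hence B-stationary.
- If $c\in-\mathcal C$ and $c\notin\mathcal C$, then $\bar x$ is Clarke stationary but need not be B-stationary.
- For every other $c$, the point $\bar x$ need not be Clarke stationary.

The positive statements require no nondegeneracy, MPEC-LICQ or second order condition. The negative statements hold for *each* $M$, each value of $N\bar x+q$ and each $c$ concerned, with suitably chosen $N$, $S$ and $\nabla_xf$. Thus the conditions are necessary and sufficient among those that do not involve these last three data. A particular problem may of course behave better.

At a fully degenerate point, the strict form of the inequalities defining $\mathcal C$ is the $n$-step vector condition of Pang and Chandrasekaran [15] for $M^T$. Morris and Lawrence [13] showed that it can be met exactly when $M$ is a hidden Minkowski matrix. The solution of such complementarity problems by linear programming is due to Mangasarian [12] and Cottle and Pang [6], and our sufficiency proofs use the same duality. Our contributions are the role of the cone in smoothing, its necessity, and a polynomial test for the nonstrict inequalities that works for every P-matrix.

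Section 2 computes the limiting Jacobians of $y_\mu(\cdot)$ and studies the cone. Section 3 proves the classification and a convergence rate. Section 4 applies the cone to convex reformulations of (1.1).

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the unit vectors, and $\partial$ for Clarke's generalized gradient or Jacobian [5]. Index sets used as subscripts select subvectors and submatrices, and an empty determinant equals one. For $t\in[0,1]^m$ we put $T=\operatorname{diag}(t_i)$.

## 2 Smoothing functions of $y(x)$

If $p$ is admissible, then $p'$ is nondecreasing with limits $0$ and $1$, and so is uniformly continuous. It follows that

$$0\le p(s)-s_+\le p(0),\qquad \max\{p(s),\,p(s)-s\}\ge p(0)>0.\tag{2.1}$$

Here $p(0)>0$ because $s_+$ is not differentiable.

Let $P_\mu(z)_i=\mu p_i(z_i/\mu)$ for $\mu>0$, and let $P_0(z)=z_+$. The substitution $y=P(z)$, $w=y-z$ turns $w=My+r$ into

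$$G(z)+r=0,\qquad G(z):=(M-I)P(z)+z.\tag{2.2}$$

For $t\in[0,1]^m$ put

$$H(t)=MT+I-T,\qquad V(t)=-TH(t)^{-1}.$$

The inverse exists (cf. [9]). Indeed, $\det H(t)$ is affine in each $t_i$, and it equals $\det M_{\alpha\alpha}>0$ when $t$ is the indicator vector of $\alpha$. Let $\gamma$ be the maximum of $\|H(t)^{-1}\|$ on $[0,1]^m$.

**Lemma 2.1** *Let $P(z)_i=\pi_i(z_i)$, where each $\pi_i$ is nondecreasing and Lipschitz with constant one. Then (2.2) has a unique solution $z(r)$ for every $r$, the map $r\mapsto z(r)$ is a homeomorphism of $R^m$, and*

$$\|z'-z(r)\|\le\gamma\|G(z')+r\|\qquad\text{for all }z'.$$

*If $P$ is continuously differentiable, then so is $r\mapsto P(z(r))$. Its Jacobian is $V(t)$, where $t_i=\pi_i'(z_i(r))$.*

**Proof:** For any $z,z'$ there is a $t\in[0,1]^m$ with $G(z')-G(z)=H(t)(z'-z)$. Hence $\|z'-z\|\le\gamma\|G(z')-G(z)\|$, so $G$ is injective and has closed range. The range is also open by invariance of domain. The last assertion follows from the implicit function theorem. ∎

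For $P=P_\mu$, denote the resulting $z,y,w$ by $Z_\mu(r),Y_\mu(r),W_\mu(r)$. Thus $y_\mu(x)=Y_\mu(Nx+q)$ and $y(x)=Y_0(Nx+q)$. Taking $z'=Z_0(r)$ in Lemma 2.1 gives a constant $\kappa$ with

$$\|Z_\mu(r)-Z_0(r)\|+\|Y_\mu(r)-Y_0(r)\|\le\kappa\,\|P_\mu(Z_0(r))-P_0(Z_0(r))\|.\tag{2.3}$$

By (2.1), the right side is $O(\mu)$ uniformly in $r$.

Now fix $\bar r\in R^m$, put $\bar z=Z_0(\bar r)$, and let

$$\mathcal J=\{i\mid\bar z_i>0\},\qquad\mathcal K=\{i\mid\bar z_i=0\},\qquad\mathcal L=\{i\mid\bar z_i<0\}.$$

The set $\mathcal K$ consists of the degenerate indices. We define a local model at $\bar r$ by

$$\bar P_\mu(z)_i=\begin{cases}z_i& i\in\mathcal J,\\ P_\mu(z)_i& i\in\mathcal K,\\ 0& i\in\mathcal L.\end{cases}$$

Lemma 2.1 provides the corresponding functions $\bar Z_\mu,\bar Y_\mu,\bar W_\mu$, and (2.3) holds for them as well. For $\mu=0$ they are positively homogeneous. Since $P_0(\bar z+\zeta)=P_0(\bar z)+\bar P_0(\zeta)$ for small $\zeta$, we have

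$$Y_0(\bar r+r)=Y_0(\bar r)+\bar Y_0(r)\qquad\text{for all small }r.\tag{2.4}$$

The local model also describes the limiting Jacobians exactly.

**Theorem 2.1** *As $\mu\downarrow0$ and $r\to0$,*

$$Y_\mu'(\bar r+r)-\bar Y_1'(r/\mu)\to0.\tag{2.5}$$

*Consequently, if $N\bar x+q=\bar r$, the set of accumulation points of $y_\mu'(x)$ as $\mu\downarrow0$ and $x\to\bar x$ is the closure of $\{\bar Y_1'(Nd)N\mid d\in R^n\}$.*

**Proof:** Put $z=Z_\mu(\bar r+r)$ and $\zeta=(z-\bar z)/\mu$. Since $z\to\bar z$, the ratio $z_i/\mu$ tends to $+\infty$ on $\mathcal J$ and to $-\infty$ on $\mathcal L$. Admissibility therefore gives

$$P_\mu(z)=P_0(\bar z)+\mu\bar P_1(\zeta)+o(\mu).$$

Subtract equation (2.2) for $\bar z$ from the one for $z$, and divide by $\mu$. We obtain

$$(M-I)\bar P_1(\zeta)+\zeta+r/\mu\to0,$$

so $\zeta-\bar Z_1(r/\mu)\to0$ by Lemma 2.1.

The two Jacobians in (2.5) have the form $V(t)$ and $V(\bar t)$. On $\mathcal K$ we have $t_i-\bar t_i\to0$ by uniform continuity of $p_i'$. On $\mathcal J$ we have $t_i\to1=\bar t_i$, and on $\mathcal L$ we have $t_i\to0=\bar t_i$. Uniform continuity of $V$ proves (2.5).

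One inclusion in the last assertion is immediate from (2.5). For the other, take $x=\bar x+\mu d$ and note that the set of accumulation points is closed. ∎

Next we bring in a vector $c\in R^m$, which will stand for $\nabla_yf$. Let $u(t)=-V(t)^Tc$ and $v(t)=c-M^Tu(t)$. This pair is the unique solution of

$$M^Tu+v=c,\qquad(1-t_i)u_i=t_iv_i,\quad i=1,\dots,m.\tag{2.6}$$

In particular $u_i=t_i(u_i+v_i)$ and $v_i=(1-t_i)(u_i+v_i)$. Moreover,

$$c^Ty+u^Tr=v^Ty+u^Tw\qquad\text{whenever }w=My+r.\tag{2.7}$$

When $t$ is the indicator vector of $\alpha$, we denote the pair by $(u^\alpha,v^\alpha)$. Then $u^\alpha$ equals $M_{\alpha\alpha}^{-T}c_\alpha$ on $\alpha$ and vanishes elsewhere, while $v^\alpha$ vanishes on $\alpha$.

The cone announced in the introduction is

$$\mathcal C(\bar r)=\big\{c\in R^m\ \big|\ (M_{\alpha\alpha}^{-T}c_\alpha)_i\ge0\ \text{ whenever }\ \mathcal J\subseteq\alpha\subseteq\mathcal J\cup\mathcal K,\ \ i\in\alpha\cap\mathcal K\big\}.$$

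At $\bar r=0$ all indices are degenerate, and we get

$$C(M):=\{c\mid M_{\alpha\alpha}^{-T}c_\alpha\ge0\ \text{ for all }\alpha\}.$$

Clearly $C(M)\subseteq\mathcal C(\bar r)$ for every $\bar r$. Let $Q$ be the set of $t\in[0,1]^m$ with $t_i=1$ on $\mathcal J$ and $t_i=0$ on $\mathcal L$.

**Lemma 2.2**

1. *The pair $(u(t),v(t))$ is a convex combination of the pairs $(u^\alpha,v^\alpha)$, with weights proportional to $\det M_{\alpha\alpha}\prod_{i\in\alpha}t_i\prod_{i\notin\alpha}(1-t_i)$.*
2. *If $i\in\alpha$ and $\beta=\alpha\setminus\{i\}$, then $u_i^\alpha$ and $v_i^\beta$ have the same sign.*
3. *If $c\in\mathcal C(\bar r)$ and $t\in Q$, then $u_{\mathcal K}(t)\ge0$ and $v_{\mathcal K}(t)\ge0$.*

**Proof:** Row $i$ of the system $H(t)^Tu=Tc$ depends only on $t_i$, and does so affinely. By Cramer's rule, $\det H(t)$ and $\det H(t)\,u(t)$ are affine in each $t_i$. Interpolating them from the vertices of the cube proves part 1.

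For part 2, (2.6) gives $M_{\alpha\alpha}^T(u^\alpha-u^\beta)_\alpha=v_i^\beta(e_i)_\alpha$. Hence $u_i^\alpha=v_i^\beta\det M_{\beta\beta}/\det M_{\alpha\alpha}$.

Part 3 holds at the vertices of $Q$ by part 2, and then on all of $Q$ by part 1. ∎

Put $\psi_\mu(r)=c^T\bar Y_\mu(r)$. The sign of the smoothing error $\psi_1-\psi_0$ detects vectors outside the cone.

**Lemma 2.3** *If $c\notin\mathcal C(\bar r)$, then $\psi_1(r)<\psi_0(r)$ for some $r\in R^m$.*

**Proof:** Choose $\mathcal J\subseteq\alpha\subseteq\mathcal J\cup\mathcal K$ and $i\in\alpha\cap\mathcal K$ with $u_i^\alpha<0$, and put $\beta=\alpha\setminus\{i\}$. Then $v_i^\beta<0$. Let $z^0$ equal $1$ on $\beta$, $0$ at $i$, and $-1$ outside $\alpha$. Choose $r^0$ with $\bar Z_0(r^0)=z^0$.

For $\sigma>0$, the vector $\bar Y_0(\sigma r^0)$ is supported on $\beta$, and $\bar W_0(\sigma r^0)$ is supported outside $\alpha$. At these vectors the right side of (2.7) vanishes, both for $(u,v)=(u^\alpha,v^\alpha)$ and for $(u,v)=(u^\beta,v^\beta)$. Put $y=\bar Y_1(\sigma r^0)$ and $w=\bar W_1(\sigma r^0)$. For either pair, (2.7) then gives

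$$\psi_1(\sigma r^0)-\psi_0(\sigma r^0)=v^Ty+u^Tw.$$

Let $\sigma\to\infty$. By (2.3), $\bar Z_1(\sigma r^0)-\sigma z^0$ stays bounded. Hence $w_j\to0$ for $j\in\beta$, and $y_j\to0$ for $j\notin\alpha$. The two pairs now yield

$$\psi_1(\sigma r^0)-\psi_0(\sigma r^0)=u_i^\alpha w_i+o(1)=v_i^\beta y_i+o(1).$$

By (2.1), $\max\{y_i,w_i\}\ge p_i(0)>0$. The difference is therefore negative for large $\sigma$. ∎

The next result is the main step toward necessity.

**Theorem 2.2** *If $c\notin\mathcal C(\bar r)\cup(-\mathcal C(\bar r))$, then there are $a\in R^m$ and $\sigma_0\in R$ such that $\nabla\psi_1(\sigma_0a)^Ta$ lies outside the closed interval with endpoints $\psi_0(a)$ and $-\psi_0(-a)$.*

**Proof:** Suppose not, and put $E=\psi_1-\psi_0$. For any $a$ and $\sigma>0$,

$$\frac{d}{d\sigma}E(\sigma a)=\nabla\psi_1(\sigma a)^Ta-\psi_0(a).$$

Since $\psi_0(a)$ is an endpoint of the interval, this derivative does not change sign. Thus $E(\sigma a)$ is monotone in $\sigma\ge0$.

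If $\bar Z_0(a)$ has no zero component, then (2.3) and admissibility give $E(\sigma a)\to0$ as $\sigma\to\infty$. In that case $E(a)$ lies between $E(0)$ and $0$. Such vectors $a$ are dense, because $\bar Z_0$ is a homeomorphism. By continuity, either $E\ge0$ everywhere or $E\le0$ everywhere. The first alternative contradicts Lemma 2.3, and the second contradicts Lemma 2.3 applied to $-c$. ∎

The definition of $\mathcal C(\bar r)$ involves exponentially many inequalities, but it can be checked efficiently. Eliminating the components in $\mathcal J$ shows that $c\in\mathcal C(\bar r)$ if and only if

$$c_{\mathcal K}-M_{\mathcal J\mathcal K}^TM_{\mathcal J\mathcal J}^{-T}c_{\mathcal J}\ \in\ C\big(M_{\mathcal K\mathcal K}-M_{\mathcal K\mathcal J}M_{\mathcal J\mathcal J}^{-1}M_{\mathcal J\mathcal K}\big).$$

The Schur complement is a P-matrix, since its principal minors are ratios of those of $M$. It therefore suffices to test membership in $C(M)$.

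Let $U=\{(u,v)\ge0\mid M^Tu+v=c\}$. Call an index set *balanced* if it is the support of both $u$ and $v$ for some $(u,v)\in U$. Let $\mathcal D$ be the smallest index set that contains the support of $c$ and satisfies $M_{ij}=0$ for all $i\in\mathcal D$, $j\notin\mathcal D$.

**Theorem 2.3** *We have $c\in C(M)$ if and only if $\mathcal D$ is balanced and no other set is balanced. This can be decided by $O(m^3)$ linear programs. In particular, given a rational P-matrix $M$, a rational vector $c$ and the sets $\mathcal J,\mathcal K$, membership in $\mathcal C(\bar r)$ can be decided in polynomial time.*

**Proof:** Solve (2.6) for the data $M_{\mathcal D\mathcal D},c_{\mathcal D}$ and extend the solution by zero. The result solves the full system, so $u(t)$ and $v(t)$ always vanish outside $\mathcal D$. Also, the points of $U$ whose two supports agree are exactly the nonnegative pairs $(u(t),v(t))$ with $t\in(0,1)^m$. To see this, take $t_i=u_i/(u_i+v_i)$ on the support and $t_i=1/2$ elsewhere. In particular, every balanced set is contained in $\mathcal D$.

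Suppose that $\mathcal D$ is the unique balanced set. The set $\{t\in(0,1)^m\mid u(t)\ge0\}$ is then nonempty and relatively closed. It coincides with the open set $\{t\in(0,1)^m\mid u_{\mathcal D}(t)>0\}$, and so it is all of $(0,1)^m$. By continuity every $u^\alpha$ is nonnegative, that is, $c\in C(M)$.

Conversely, let $c\in C(M)$. By Lemma 2.2, every $u(t)$ with $t\in(0,1)^m$ is nonnegative, and its support is the union $\mathcal A$ of the supports of the $u^\alpha$. Thus $\mathcal A$ is the unique balanced set. Fix such a $t$. Let $u'$ be any vector near $u(t)$ with support $\mathcal A$, and put $v'=c-M^Tu'$. Then $u'_{\mathcal A}>0$ and $v'_{\mathcal A}>0$, so we may choose $t'\in(0,1)^m$ with $t_i'=u_i'/(u_i'+v_i')$ on $\mathcal A$.

The restrictions to $\mathcal A$ of $(u',v')$ and of $(u(t'),v(t'))$ both solve (2.6) for the data $M_{\mathcal A\mathcal A},c_{\mathcal A},t'_{\mathcal A}$. Hence $u'=u(t')$, and $v'=v(t')$ vanishes outside $\mathcal A$. So for $j\notin\mathcal A$ the affine function $c_j-\sum_{i\in\mathcal A}M_{ij}u_i'$ vanishes on an open set, and all its coefficients are zero. This gives $\mathcal D\subseteq\mathcal A$, and hence $\mathcal A=\mathcal D$.

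It remains to describe the test. The set $\mathcal D$ is found by a graph search. The following procedure finds the largest balanced subset of a given set $\mathcal B$, or shows that there is none. Let $U_{\mathcal B}$ be the set of points of $U$ that vanish outside $\mathcal B$.

- If $U_{\mathcal B}$ is empty, there is no balanced subset.
- If $u_j$ or $v_j$ vanishes identically on $U_{\mathcal B}$ for some $j\in\mathcal B$, no balanced subset contains $j$. Delete $j$ and repeat.
- Otherwise, averaging points of $U_{\mathcal B}$ shows that $\mathcal B$ is balanced.

The procedure uses $O(m^2)$ linear programs. We apply it to $\mathcal D$ and to $\mathcal D\setminus\{i\}$ for each $i\in\mathcal D$. ∎

## 3 Convergence analysis

MFCQ holds at $\bar x\in S$ if the gradients $\nabla h_j(\bar x)$ are linearly independent and some $d$ orthogonal to them satisfies $\nabla g_i(\bar x)^Td<0$ for all active $i$. Consider the system

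$$\xi+\nabla g(\bar x)\lambda+\nabla h(\bar x)\nu=0,\qquad\min(\lambda,-g(\bar x))=0,\qquad h(\bar x)=0.\tag{3.1}$$

We use three notions of stationarity for $\bar x\in S$, with index sets taken at $\bar r=N\bar x+q$.

- The point is *Clarke stationary* for (1.2) if (3.1) is solvable with $\xi\in\partial\theta(\bar x)$.
- It is *B-stationary* if $\theta'(\bar x;d)\ge0$ for all $d$ in the tangent cone of $S$ at $\bar x$.
- It is *strongly stationary* [18] if (3.1) is solvable with $\xi=\nabla_xf-N^Tu$, where $M^Tu+v=\nabla_yf$, $v_{\mathcal J}=0$, $u_{\mathcal L}=0$ and $u_{\mathcal K},v_{\mathcal K}\ge0$. The gradients of $f$ are evaluated at $(\bar x,y(\bar x))$.

We call $\bar x$ a *KKT limit* if there are $\mu_k\downarrow0$, $x_k\to\bar x$, $\lambda_k\ge0$ and $\nu_k$ such that

$$\nabla\theta_{\mu_k}(x_k)+\nabla g(x_k)\lambda_k+\nabla h(x_k)\nu_k\to0,\qquad\min(\lambda_k,-g(x_k))\to0,\qquad h(x_k)\to0.$$

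Under MFCQ, every limit of local minimizers of (1.3) as $\mu\downarrow0$ is a KKT limit.

**Theorem 3.1** *Fix a P-matrix $M$, admissible functions $p_1,\dots,p_m$, and vectors $\bar r,c\in R^m$. Consider all problems (1.1) with this matrix, and all points $\bar x\in S$ at which MFCQ holds and*

$$N\bar x+q=\bar r,\qquad\nabla_yf(\bar x,y(\bar x))=c.$$

1. *If $c\in\mathcal C(\bar r)$ and $\bar x$ is a KKT limit, then $\bar x$ is strongly stationary, B-stationary and Clarke stationary.*
2. *If $c\in-\mathcal C(\bar r)$ and $\bar x$ is a KKT limit, then $\bar x$ is Clarke stationary.*
3. *If $c\notin\mathcal C(\bar r)$, then there is such a problem in which local minimizers of (1.3) converge to $\bar x$ as $\mu\downarrow0$, although $\bar x$ is not B-stationary. One can take $n=1$, $f$ linear and $S$ a compact interval.*
4. *If $c\notin\mathcal C(\bar r)\cup(-\mathcal C(\bar r))$, then the problem in part 3 can be chosen so that $\bar x$ is not Clarke stationary either.*

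**Proof:** *Parts 1 and 2.* By Lemma 2.1,

$$\nabla\theta_{\mu_k}(x_k)=\nabla_xf+N^TV(t_k)^T\nabla_yf,$$

where the gradients of $f$ are taken at $(x_k,y_{\mu_k}(x_k))$ and $t_k\in[0,1]^m$. These vectors are bounded. The multipliers are bounded too, since otherwise an accumulation point of $(\lambda_k,\nu_k)/\|(\lambda_k,\nu_k)\|$ would contradict MFCQ. Pass to a subsequence along which $(t_k,\lambda_k,\nu_k)\to(t,\lambda,\nu)$. Since $Z_{\mu_k}(Nx_k+q)\to\bar z$, we have $t\in Q$. Hence (3.1) holds with

$$\xi=\nabla_xf(\bar x,y(\bar x))-N^Tu(t).$$

For any $t\in Q$, the vectors $v(t)$ and $\bar W_0(r)$ vanish on $\mathcal J$, while $u(t)$ and $\bar Y_0(r)$ vanish on $\mathcal L$. Thus (2.7) becomes

$$\psi_0(r)+u(t)^Tr=v_{\mathcal K}(t)^T\bar Y_0(r)_{\mathcal K}+u_{\mathcal K}(t)^T\bar W_0(r)_{\mathcal K}.\tag{3.2}$$

The vectors $\bar Y_0(r)_{\mathcal K}$ and $\bar W_0(r)_{\mathcal K}$ are nonnegative. By (2.4), the left side for $r=Nd$ equals $\theta'(\bar x;d)-\xi^Td$.

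Let $c\in\mathcal C(\bar r)$. Lemma 2.2(3) shows that $\bar x$ is strongly stationary and that $\xi^Td\le\theta'(\bar x;d)$ for all $d$. By (3.1), $\xi^Td\ge0$ on the tangent cone, so $\bar x$ is B-stationary. Clarke's directional derivative dominates the ordinary one, so also $\xi\in\partial\theta(\bar x)$.

Let $c\in-\mathcal C(\bar r)$. Now (3.2) gives $-\xi^Td\le(-\theta)'(\bar x;d)$ for all $d$. Hence $-\xi\in\partial(-\theta)(\bar x)=-\partial\theta(\bar x)$.

*Parts 3 and 4.* We use problems with

$$n=1,\qquad N=a,\qquad q=\bar r,\qquad\bar x=0,\qquad f(x,y)=bx+c^Ty.$$

By (2.4), $\theta$ has slope $b+\psi_0(a)$ just to the right of $0$, and slope $b-\psi_0(-a)$ just to the left. By Theorem 2.1, for each fixed $\sigma$,

$$\lim_{\mu\downarrow0}\theta_\mu'(\mu\sigma)=\varphi'(\sigma),\qquad\varphi(\sigma):=b\sigma+\psi_1(\sigma a).\tag{3.3}$$

Suppose first that $c\notin\mathcal C(\bar r)\cup(-\mathcal C(\bar r))$. Take $a$ and $\sigma_0$ from Theorem 2.2, and let $-b$ strictly separate $\nabla\psi_1(\sigma_0a)^Ta$ from the interval in that theorem. Replacing $(a,b,\sigma_0)$ by $(-a,-b,-\sigma_0)$ if necessary, we may assume that both slopes of $\theta$ are positive and $\varphi'(\sigma_0)<0$. With $S=[-1,1]$, the point $0$ is neither Clarke stationary nor B-stationary.

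Since $\psi_1-\psi_0$ is bounded, $\varphi(\sigma)\to\infty$ as $\sigma\to\infty$. Hence $\varphi'(\sigma_1)>0$ for some $\sigma_1>\sigma_0$. By (3.3), for all small $\mu$ the minimum of $\theta_\mu$ over $[\mu\sigma_0,\mu\sigma_1]$ is attained at an interior point. These points are local minimizers of (1.3), and they converge to $0$.

In the remaining case, $c\in-\mathcal C(\bar r)$ and $c\notin\mathcal C(\bar r)$. Choose $\alpha$ and $i$ as in the proof of Lemma 2.3, so that $u_i^\alpha<0$. The right side of (3.2) is now nonpositive. Taking for $t$ the indicator vectors of $\alpha$ and of $\mathcal J$ gives

$$\psi_0(-e_i)\le u_i^\alpha<0,\qquad\psi_0(e_i)\le-u_i^{\mathcal J}=0.$$

The sum of these two values is negative, so one of $a=\pm e_i$ satisfies $\psi_0(a)<\nabla\psi_1(0)^Ta$. Take $S=[0,1]$ and choose $b$ with

$$b+\psi_0(a)<0<b+\nabla\psi_1(0)^Ta.$$

Then $0$ is not B-stationary. By (3.3), it is a strict local minimizer of (1.3) for all small $\mu$. ∎

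The examples in parts 3 and 4 can also be realized with any prescribed matrix $N$ of rank $m$. It suffices to take for $S$ a segment in a direction $d$ with $Nd=a$.

The same construction shows that two degenerate indices are always enough to defeat the inclusion of limiting Jacobians in $\partial y(\bar x)$.

**Corollary 3.1** *Let $M$ be any P-matrix, let the $p_i$ be admissible, and suppose that $|\mathcal K|\ge2$ at $\bar r$. Then, for $q=\bar r$ and some $N\in R^{m\times1}$, an accumulation point of $y_\mu'(x)$ as $\mu\downarrow0$ and $x\to0$ lies outside $\partial y(0)$.*

**Proof:** Take distinct $i,j\in\mathcal K$ and $c=e_i-e_j$. Then $v^{\mathcal J}=c$, so by Lemma 2.2(3) neither $c$ nor $-c$ belongs to $\mathcal C(\bar r)$. Let $N=a$, with $a$ and $\sigma_0$ from Theorem 2.2. The set $\partial y(0)$ is the segment joining $\bar Y_0(a)$ and $-\bar Y_0(-a)$. Multiplication by $c^T$ shows that it does not contain $\bar Y_1'(\sigma_0a)a$, which is an accumulation point by Theorem 2.1. ∎

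**Example 3.1** Let $S=[-1,1]$, $f=y_3-x/5$, and

$$w_1=y_1-2x,\qquad w_2=y_2-x,\qquad w_3=y_3-y_1+2y_2-1.$$

The matrix $M$ is unit lower triangular, and $y(x)=(2x_+,x_+,1)$. All components of $y(\cdot)$ are convex, $\nabla_yf\ge0$, and $\theta(x)=1-x/5$.

For Fischer-Burmeister smoothing, $z_3=1+\sqrt{x^2+\mu^2}-\sqrt{x^2+4\mu^2}$. Hence

$$\theta_\mu'(0)=-\frac15,\qquad\lim_{\mu\downarrow0}\theta_\mu'(\mu)=\frac1{\sqrt2}-\frac1{\sqrt5}-\frac15>0.$$

For small $\mu$, problem (1.3) has a local minimizer in $(0,\mu)$, although $\theta'(0)\ne0$. This contradicts Theorems 2.2, 3.2 and 3.3(2) of [3] as stated. The proof of the first of them treats the degenerate indices as though they could be switched independently by varying $x$.

We turn to the speed of convergence toward a minimizer. For general nonlinear constraints and the smoothing $y_iw_i=\mu^2$, Ralph and Wright [16] obtain the rate $O(\mu^{1/2})$ near strongly stationary points under regularity and second order conditions. Bouza and Still [1] obtain $O(\mu)$ under MPEC-LICQ, a second order condition and strict complementarity of the multipliers. For (1.1) with affine design constraints, quadratic growth alone gives the exponent $2/3$. No condition on $\nabla_yf$ is needed.

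**Theorem 3.2** *Use (1.4) with all $\delta_i=1$. Let $f$ be twice continuously differentiable, and let $g,h$ be affine. Suppose that $\bar x\in S$ and that, for some $\rho>0$,*

$$\theta(x)\ge\theta(\bar x)+\rho\|x-\bar x\|^2\qquad\text{for all }x\in S\text{ near }\bar x.$$

*If $\mu_k\downarrow0$ and $x_k\to\bar x$, where $x_k$ is a KKT point of (1.3) for $\mu=\mu_k$, then $\|x_k-\bar x\|=O(\mu_k^{2/3})$. The exponent cannot be increased.*

**Proof:** Put $\epsilon_k=\mu_k^{2/3}$, and assume $\mu_k\le1$. Let $y^k,w^k$ be the smoothed solution at $x_k$, and put $\omega_k=(x_k,y^k)$ and $\bar\omega=(\bar x,y(\bar x))$. By splitting into finitely many subsequences, we may assume that the sets

$$\mathcal A=\{i\mid y_i^k\le\epsilon_k\},\qquad\mathcal B=\{i\mid w_i^k\le\epsilon_k\},\qquad\mathcal I=\{i\mid g_i(x_k)=0\}$$

do not depend on $k$. Since $y_i^kw_i^k=\mu_k^2\le\epsilon_k^2$, every index belongs to $\mathcal A\cup\mathcal B$. With $w=My+Nx+q$, the polyhedron

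$$F=\{(x,y)\mid x\in S,\ g_{\mathcal I}(x)=0,\ y\ge0,\ w\ge0,\ y_{\mathcal A}=0,\ w_{\mathcal B}=0\}$$

therefore consists of feasible points of (1.1). It contains $\bar\omega=\lim\omega_k$. By Hoffman's bound [10], the distance to $F$ is at most a constant times the violation of its constraints. So there are $\hat\omega_k\in F$ with $\|\hat\omega_k-\omega_k\|=O(\epsilon_k)$.

Let $(u,v)$ solve (2.6) with $c=\nabla_yf(\omega_k)$ and with the slopes of (1.4), namely $t_i=y_i^k/(y_i^k+w_i^k)$. These pairs are bounded in $k$. For $i\notin\mathcal B$ we have $t_i\le\mu_k^2/(w_i^k)^2\le\epsilon_k$, so $u_i=O(\epsilon_k)$. In the same way, $v_i=O(\epsilon_k)$ for $i\notin\mathcal A$.

Let $\Delta=(\Delta x,\Delta y)\in F-\bar\omega$ and $\Delta w=M\Delta y+N\Delta x$. The KKT conditions give $(\nabla_xf(\omega_k)-N^Tu)^T\Delta x=0$. Since $\Delta y_{\mathcal A}=0$ and $\Delta w_{\mathcal B}=0$, (2.7) yields

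$$\nabla f(\omega_k)^T\Delta=v^T\Delta y+u^T\Delta w=O(\epsilon_k\|\Delta\|).\tag{3.4}$$

Letting $k\to\infty$, we find $\nabla f(\bar\omega)^T\Delta=0$ for all such $\Delta$.

Now take $\Delta_k=\hat\omega_k-\bar\omega$. Taylor's formula, the growth condition and the Lipschitz continuity of $y(\cdot)$ give a $\rho'>0$ such that, for large $k$,

$$\nabla f(\hat\omega_k)^T\Delta_k=2\big(f(\hat\omega_k)-f(\bar\omega)\big)+o(\|\Delta_k\|^2)\ge\rho'\|\Delta_k\|^2.$$

By (3.4), the left side is $O(\epsilon_k\|\Delta_k\|)$. Hence $\|\Delta_k\|=O(\epsilon_k)$, and the rate follows.

For sharpness take $S=R$, $w=y-x$ and $f=x^2/2+y$. The minimizer $x_\mu$ of $\theta_\mu$ satisfies

$$-x_\mu=\frac{\mu^2}{\mu^2+w^2},\qquad|x_\mu|\le w\le|x_\mu|+\mu.$$

These relations give $|x_\mu|\le\mu^{2/3}$, hence $w\le\mu^{2/3}+\mu$, and then $|x_\mu|/\mu^{2/3}\to1$. ∎

## 4 An application to convex reformulations

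In [3, Section 4], problems (1.2) and (1.3) are shown to be convex for triangular M-matrices and certain convex objectives that are nondecreasing in $y$. We now find all objectives for which convexity holds regardless of $N$, $q$ and the smoothing. We write $\theta_0=\theta$.

**Theorem 4.1** *For a P-matrix $M$ and a continuously differentiable $f:R^n\times R^m\to R$, the following are equivalent.*

1. *On $R^n\times R^m_+$, the function $f$ is convex and $\nabla_yf(x,y)\in C(M)$.*
2. *The function $\theta_\mu$ is convex for all $N$, $q$, $\mu>0$ and all admissible $p_1,\dots,p_m$.*
3. *The function $\theta_\mu$ is convex for all $N$, $q$, $\mu>0$ and all $p_1,\dots,p_m$ of the form (1.4).*

*In this case $\theta$ is convex as well, and for every $\mu\ge0$,*

$$\theta_\mu(x)=\min_y\{f(x,y)\mid y\ge P_\mu(y-w),\ w=My+Nx+q\}.\tag{4.1}$$

**Proof:** Assume statement 1, and fix $x$ and $\mu\ge0$. Let $y,w$ be the values of $Y_\mu,W_\mu$ at $Nx+q$. Let $t_i$ be a subgradient of the $i$th component of $P_\mu$ at $y_i-w_i$. Let $(u,v)$ solve (2.6) with $c=\nabla_yf(x,y)$. Lemma 2.2(3), applied with $\bar r=0$, gives $u,v\ge0$.

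Let $(\tilde x,\tilde y,\tilde w)=(x,y,w)+(\Delta x,\Delta y,\Delta w)$ satisfy the constraints in (4.1). Then $\tilde y\ge0$, and convexity of the components of $P_\mu$ gives

$$(1-t_i)\Delta y_i+t_i\Delta w_i\ge0.$$

Multiplying by $u_i+v_i$ and summing, we get $v^T\Delta y+u^T\Delta w\ge0$. By convexity of $f$ and (2.7),

$$f(\tilde x,\tilde y)-f(x,y)\ge\nabla_xf(x,y)^T\Delta x+c^T\Delta y\ge(\nabla_xf(x,y)-N^Tu)^T\Delta x.$$

The choice $\tilde x=x$ proves (4.1). The choice $\tilde y=Y_\mu(N\tilde x+q)$ shows that $\theta_\mu$ has a subgradient at every point, and so is convex. Thus statement 1 implies statement 2, which implies statement 3.

Assume statement 3. If $x\ne\tilde x$, an affine map can take any prescribed values at $x$ and $\tilde x$. Hence $F_\mu(x,r)=f(x,Y_\mu(r))$ is convex on every segment along which $x$ varies. By continuity it is jointly convex, and so is its limit $F_0$. For $y\ge0$ we have $f(x,y)=F_0(x,-My)$. Therefore $f$ is convex on $R^n\times R^m_+$.

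Now fix $x$, $y>0$ and $t\in(0,1)^m$, and let $c=\nabla_yf(x,y)$. Put

$$w_i=y_i(1-t_i)/t_i,\qquad\delta_i=y_iw_i,\qquad r=w-My.$$

For these weights, $Y_1(r)=y$ and $Y_1'(r)=V(t)$. We have $Y_0(\sigma e_i)=0$ for $\sigma\ge0$. By (2.3) and the Lipschitz continuity of $Y_0$, the vector $Y_1(r+\sigma e_i)$ is bounded for $\sigma\ge0$. The convex function $\sigma\mapsto F_1(x,r+\sigma e_i)$ is thus bounded on $[0,\infty)$, so its derivative $-u_i(t)$ at $0$ is nonpositive.

Hence $u(t)\ge0$ on $(0,1)^m$, and continuity gives $c\in C(M)$. Since $C(M)$ is closed, the conclusion extends to all $y\ge0$. ∎

For $\mu=0$, the constraints in (4.1) are $y\ge0$ and $w\ge0$. For (1.4), they are the second order cone constraints $y_i,w_i\ge0$, $y_iw_i\ge\delta_i\mu^2$.

The cone $C(M)$ is always contained in $R^m_+$, as one sees by taking singletons for $\alpha$. It equals $R^m_+$ exactly when $M$ is an M-matrix. Indeed, principal submatrices of an M-matrix have nonnegative inverses [7, Section 3.11]. Conversely, $c=e_i$ and $\alpha=\{i,j\}$ give $u_j^\alpha=-M_{ij}/\det M_{\alpha\alpha}$. For M-matrices, then, triangularity can be dropped from [3, Lemma 2.4]. The B-stationarity conclusion of [3, Theorem 3.3] is also valid for them, and it needs $\nabla_yf\ge0$ only at the limit.

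Matrices with positive off-diagonal entries are covered too. If $M$ is any lower triangular P-matrix, back substitution shows that $c$ is interior to $C(M)$ when $c_m,c_{m-1},\dots,c_1$ are chosen successively large enough. More generally, $C(M)$ has interior points exactly for the hidden Minkowski matrices [13, 15]. It can be nontrivial outside that class. For

$$M=\begin{pmatrix}1&1&0\\0&1&1\\1&0&1\end{pmatrix},$$

the sets $\alpha$ with two elements force $c_1\le c_2\le c_3\le c_1$, and $C(M)$ is the ray generated by $(1,1,1)^T$.

Finally, the same cone separates easy from hard problems when one lower level system is repeated over many scenarios.

**Corollary 4.1** *Fix a rational P-matrix $M$ and a rational vector $c$. Consider the problems*

$$\text{minimize}\quad b^Tx+\sum_{j=1}^kc^TY_0(N^jx+q^j)\quad\text{subject to}\quad x\in S,$$

*whose input consists of $k$, rational data $b,N^j,q^j$, and rational linear inequalities defining a polytope $S$. If $c\in C(M)$, they can be solved globally in polynomial time. Otherwise, computing the optimal value is NP-hard.*

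**Proof:** If $c\in C(M)$, then (4.1) with $\mu=0$ turns each problem into a linear program.

Otherwise, take $i\in\alpha$ with $u_i^\alpha<0$. Choose a rational $\bar r$ for which $\mathcal J=\alpha\setminus\{i\}$ and $\mathcal K=\{i\}$. Then $\bar Y_0(e_i)=0$, while $\bar Y_0(-e_i)$ equals $M_{\alpha\alpha}^{-1}(e_i)_\alpha$ on $\alpha$ and vanishes elsewhere. By (2.4), there is a rational $\epsilon>0$ such that

$$c^TY_0(\bar r+\epsilon se_i)=c^TY_0(\bar r)+\tfrac12\epsilon u_i^\alpha(|s|-s)\qquad\text{for }|s|\le1.$$

Given positive integers $\ell_1,\dots,\ell_k$, take

$$N^jx+q^j=\bar r+\epsilon x_je_i,\qquad b_j=\tfrac12\epsilon u_i^\alpha,\qquad S=\Big\{x\in[-1,1]^k\ \Big|\ \sum_j\ell_jx_j=0\Big\}.$$

Up to a constant, the objective is a negative multiple of $\sum_j|x_j|$. This sum attains the value $k$ on $S$ exactly when the numbers $\ell_j$ can be split into two groups with equal sums. That is the NP-complete partition problem. ∎
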